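# The Noiseless Limit: Minimax Regret of Representation Learning in Multi-Task Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning lets $T$ concurrent linear bandit tasks in dimension $d$ pool their data through a shared subspace of dimension $r$. Lin and Moothedath report regret $\widetilde O(\sqrt{drNT})$ over $N$ rounds for their RepUCB algorithm, when the noise-to-signal ratio is small and the singular values of the parameter matrix are treated as constants. The known lower bounds vanish with the noise, so they do not say whether this rate can be improved. We show that it cannot be improved in general, even with exact rewards. For parameters of constant norm and a common action set, the noiseless minimax regret is
$$\Theta\big(\min\{NT,\ dT,\ rT+\sqrt{drNT}\}\big).$$
We also determine it, up to absolute constants, under every bound $\kappa\ge5$ on the condition number. The square-root growth in $N$ becomes logarithmic at $NT=dr\kappa^4$. The square-root term is the cost of finding small groups of tasks that prefer an unusual action. For long enough horizons it remains optimal, up to logarithmic factors, under noise of variance $1/(T+d)$ and, at fixed rank, when every task has its own action set.

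## 1. Introduction

In a multi-task linear bandit, the reward parameters of many tasks lie in one unknown low-dimensional subspace. The cost of learning this subspace is usually attributed to reward noise. The analysis of RepUCB [1] is unusual in keeping the noise level $\sigma$ separate from the signal. Under a sample-size condition, Theorem 3.2 of [1] states the regret bound
$$\widetilde O\big((\sigma\sqrt T+\sigma^\star_{\max})\sqrt{drNT}\big),\tag{1}$$
where $\sigma^\star_{\max}$ is the largest singular value of the parameter matrix. When the parameters have constant norm, $\sigma^\star_{\max}$ is at least of order $\sqrt{T/r}$.

The second term of Eq. (1) survives at $\sigma=0$. One might suspect that its growth in $N$ is an artifact, since the model has fewer than $r(d+T)$ parameters and each exact reward gives one equation. We show that the factor $\sigma^\star_{\max}$ can be removed, but the factor $\sqrt{drNT}$ cannot. Eq. (1) serves only as a benchmark, and no proof below relies on it.

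**Contributions:** Theorem 3.1 is a regret lower bound that holds for every algorithm and every noise level. Theorem 4.1 matches it up to absolute constants at $\sigma=0$, jointly in $N,T,d,r$ and $\kappa$. Theorem 4.2 allows noise. For $T\ge d$ and $N\ge d^2r$, it replaces $\sigma^\star_{\max}$ by $1$ in Eq. (1), at an unavoidable additive cost $rT$ and with no assumption on conditioning. Theorem 4.3 treats task-specific action sets. There, parameter counting gives $d\sqrt{rNT}$, and we recover the optimal dependence $\sqrt d$ by learning over-parameterized representations that have short descriptions.

**Related Work:** At unit noise, [2, 3] prove the lower bound $\Omega(rT\sqrt N+d\sqrt{rNT})$, and [4] attains it on the unit ball for diverse tasks. For general action sets, [3] obtains $\widetilde O(T\sqrt{drN}+d\sqrt{rNT})$. A term $\sqrt{drNT}$ appears in the finite-action lower bound of [2], but it too is caused by unit noise. The lower bound in recent work on sequential tasks without diversity [5] is also driven by noise. None of these lower bounds applies to exact rewards.

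Adaptive matrix completion [6, 7] tests a column at random entries and reveals it when it leaves the current span. Our pivot step uses this idea. Those works seek full recovery, which can require a constant fraction of all entries when there is no incoherence. Completion of most rows and columns without incoherence is studied in [8]. These works count observations and do not address regret under concurrent play. Square-root trade-offs between paying for a test and missing a rare event go back to apple tasting [9], and appear in bandit meta-learning in [10]. Further tools are credited where they are used.

## 2. Problem Formulation and Notations

**Notations:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, and $e_j$ for the canonical basis vectors. Also $\log_+x=\max\{0,\log x\}$ and $\ell=\log(dNT)$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\widetilde O$ hides powers of $\ell$.

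**Problem Setting:** The action set $\mathcal X$ is a known compact subset of the unit ball of $\mathbb R^d$. In round $n\in[N]$ the learner selects $x_{n,t}\in\mathcal X$ for all $t\in[T]$ at once. It then observes $y_{n,t}=x_{n,t}^\top\theta_t^\star+\eta_{n,t}$. Its regret is
$$\mathcal R_{N,T}=\sum_{n=1}^N\sum_{t=1}^T\Big(\max_{x\in\mathcal X}x^\top\theta_t^\star-x_{n,t}^\top\theta_t^\star\Big).$$
Each play costs at most $2$. The learner may randomize, and it knows $N,r,\sigma$ and $\kappa$.

**Assumption 2.1.** The matrix $\Theta^\star=[\theta_1^\star\cdots\theta_T^\star]$ has rank $r$, where $2\le r\le\min\{d,T\}/2$. We write $\theta_t^\star=B^\star w_t^\star$, where $B^\star\in\mathbb R^{d\times r}$ has orthonormal columns.

**Assumption 2.2.** The $\eta_{n,t}$ are independent and $\sigma$-sub-Gaussian, with $0\le\sigma\le1$.

**Assumption 2.3.** We have $1/2\le\|w_t^\star\|\le1$ for all $t$. The extreme nonzero singular values of $\Theta^\star$ satisfy $\sigma^\star_{\max}/\sigma^\star_{\min}\le\kappa$, where $\kappa\in[5,\infty]$.

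Our rates are expressed through
$$G=\sqrt{drNT},\qquad H=dr\kappa^2,\qquad \Psi(G,H)=\min\{G,H\}+H\log_+(G/H),$$
with $\Psi(G,\infty)=G$. Thus $\Psi(G,H)=\sqrt{drNT}$ whenever $NT\le dr\kappa^4$. The function $\Psi$ is homogeneous of degree one, is nondecreasing in each argument, and lies between $\min\{G,H\}$ and $G$.

## 3. A Noise-Free Lower Bound for Multi-Task Bandits

In our instances most tasks prefer a known safe action, while a few special tasks prefer a hidden one. The learner detects them only by trying the right action on the right task. A smaller special set is harder to find, and a larger one is more costly to ignore.

### 3.1. Construction of Hard Instances

Let $k=\lfloor r/2\rfloor$, $k'=\lceil r/2\rceil$ and $\nu=\lfloor T/k'\rfloor\ge3$. Split the tasks into $k'$ groups of size $\nu$ or $\nu+1$, and call $\nu$ tasks in each group *eligible*. Take
$$\mathcal X=\{e_1,\dots,e_{k'}\}\cup\{e_{r+1},\dots,e_d\}.$$
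Fix an integer $m$ with $m_0\le m\le\nu/2$, where $m_0=\max\{1,\lceil6\nu/\kappa^2\rceil\}$. Such an $m$ exists because $\kappa\ge5$.

Draw distinct indices $j_1,\dots,j_k$ uniformly from $\{r+1,\dots,d\}$. Independently for each $i\le k$, draw a uniform $m$-subset $S_i$ of the eligible tasks of group $i$, and declare the group *active* with probability $1/2$. The tasks in $S_i$ are *special*. A task $t$ of group $i$ has parameter
$$\theta_t^\star=\begin{cases}\frac12e_i+\frac34e_{j_i}&\text{if }t\in S_i\text{ and the group is active},\\[2pt] \frac12e_i+\frac34e_{k'+i}&\text{if }t\in S_i\text{ and the group is inactive},\\[2pt] \frac12e_i&\text{otherwise.}\end{cases}$$
Since $e_{k'+i}\notin\mathcal X$, all tasks of an inactive group have the same reward function.

Different groups use disjoint coordinates. A group $i\le k$ of size $\nu'$ contributes to $\Theta^\star\Theta^{\star\top}$ the block
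$$\begin{pmatrix}\nu'/4&3m/8\\3m/8&9m/16\end{pmatrix}.$$
Its trace is at most $5\nu/8$, and its determinant is $\frac9{64}m(\nu'-m)\ge\frac9{128}m\nu$. Both eigenvalues therefore lie in $[m/9,\,5\nu/8]$. For odd $r$, the last group contributes one eigenvalue $\nu'/4$ in the same interval. So the rank is $r$, and the squared condition number is at most $6\nu/m\le\kappa^2$. Every instance satisfies Assumptions 2.1 and 2.3.

### 3.2. Regret Analysis

**Theorem 3.1.** *There is a finite action set such that every algorithm has an instance satisfying Assumptions 2.1 and 2.3 on which, even with $\sigma=0$,*
$$\mathbb E\,\mathcal R_{N,T}\ \ge\ c\,\min\{NT,\ dT,\ rT+\Psi(G,H)\}.$$

*Proof.* We first bound the regret of one group $i\le k$. Condition on the learner's random seed and on all random choices for the other groups. Then $j_i$ is uniform over $D=d-r-k+1\ge d/4$ candidates. Put $M=\nu D$ and fix $0<Q\le M/8$.

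A *probe* is a play of an action other than $e_i$ by an eligible task of group $i$. The run in which group $i$ is inactive does not depend on $(S_i,j_i)$. If this run has more than $Q$ probes, the group's regret in it is at least $Q/2$.

Suppose instead that it has at most $Q$ probes. Then at least half of the candidates are probed on at most $2Q/D\le\nu/4$ tasks. A fixed set of $q\le\nu/4$ tasks avoids $S_i$ with probability
$$\prod_{l=0}^{q-1}\Big(1-\frac m{\nu-l}\Big)\ge\Big(1-\frac{4m}{3\nu}\Big)^q\ge e^{-8mq/(3\nu)},$$
where we used $1-x\ge e^{-2x}$ on $[0,2/3]$. Hence, with probability at least $\frac12e^{-6mQ/M}$, no task of $S_i$ plays $e_{j_i}$ in the inactive run. On this event the active run is identical to the inactive one, and its special tasks lose at least $mN/4$.

Each state of the group has probability $1/2$. In both cases, the expected regret of the group is therefore at least
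$$\tfrac1{16}\min\{Q,\ mNe^{-6mQ/M}\}.\tag{2}$$

We now choose $m$ and $Q$. Let $g=\sqrt{MN}$ and $h=M/m_0$.

- If $g\le h$, take $m=\min\{\lfloor M/g\rfloor,\lfloor\nu/2\rfloor\}\ge m_0$ and $Q=g/8$. Then $6mQ/M\le1$ and $mN\ge\min\{g/2,\nu N/3\}$.
- If $g>h$, take $m=m_0$ and $Q=\frac18\min\{M,\Psi(g,h)\}$. Then $mN=g^2/h$ and $6mQ/M\le1+\log(g/h)$. The second term in Eq. (2) is thus at least $g/e\ge Q$.

In both cases Eq. (2) is at least $c\min\{\nu N,M,\Psi(g,h)\}$. We may replace $h$ by $D\kappa^2$ in this expression. Indeed, if $m_0>1$ then $h\ge D\kappa^2/12$. If $m_0=1$ then $\min\{M,\Psi(g,h)\}=\min\{M,g\}$, and $g\ge\Psi(g,D\kappa^2)$.

Sum over the $k$ groups, using $k\ge r/3$, $k\nu\ge T/4$ and the homogeneity of $\Psi$. This gives
$$\mathbb E\,\mathcal R_{N,T}\ge c\min\{NT,\ dT,\ \Psi(G,H)\}.\tag{3}$$

For the term $rT$ we use a second family, with $\mathcal X=\{e_1,\dots,e_d\}$. Let $u=\lfloor T/(2r)\rfloor$, and give each of $e_1,\dots,e_r$ a supply of $2u$ slots. Assign $ru\ge T/4$ tasks to distinct slots uniformly at random, and spread the other tasks evenly over $e_1,\dots,e_r$. The parameter of a task is its assigned vector. Each vector is used between $u$ and $5u$ times, so both assumptions hold.

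Fix a randomly assigned task, and condition on the seed and on all other assignments. Each action is optimal for this task with probability at most $2/r$, and the task sees only zeros until it plays that action. For $r\ge4$, its first $\min\{N,\lfloor r/4\rfloor\}$ plays therefore all fail with probability at least $1/2$. For $r<4$, its first play fails with unconditional probability at least $1/2$. Hence
$$\mathbb E\,\mathcal R_{N,T}\ge c\min\{NT,\ rT\}.\tag{4}$$
The larger of Eqs. (3) and (4) proves the theorem. ∎

**Remark:** The bound holds under any fixed noise law, since a learner with exact rewards can add that noise itself. The construction has two further consequences.

*Deterministic algorithms gain nothing from sharing in the worst case.* Take $r=2$. In the first $\min\{N,\lfloor(d-2)/2\rfloor\}$ rounds of the inactive run, some candidate is played by at most $T/2$ tasks. Make it the hidden action of $\lfloor T/2\rfloor$ other tasks. The condition number is at most $5$, and the regret is $\Omega(T\min\{N,d\})$. This applies in particular to the optimistic algorithm of [3].

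*With task-specific action sets, good conditioning does not help.* Suppose $r\le T/4$, and apply the construction to $\lfloor T/2\rfloor$ tasks with $m_0=1$. Spread the remaining tasks evenly over the groups $i\le k$, as special tasks whose only action is $e_i$. They reveal nothing. Each such group now has $\Theta(T/r)$ tasks of both kinds, so the condition number is $O(1)$. The lower bound $c\min\{NT,dT,\sqrt{drNT}\}$ is unchanged.

## 4. Matching Algorithms for Multi-Task Bandits

### 4.1. Exact Rewards

Choose $a_1,\dots,a_d\in\mathcal X$ with the same span as $\mathcal X$, allowing repetitions, and set $A_{jt}=a_j^\top\theta_t^\star$. Column $t$ of $A$ determines the reward function of task $t$.

Algorithm 1 keeps a set $I$ of fully observed *pivot* rows, which give each task the features $z_t=(A_{it})_{i\in I}$. For each row $j$ it keeps a set $J_j$ of tasks that have played $a_j$ and whose features are linearly independent. When $z_t=\sum_{u\in J_j}c_uz_u$, it predicts
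$$\widehat A_{jt}=\sum_{u\in J_j}c_uA_{ju}.$$

**Algorithm 1: PivotProbe**

*Parameters:* an integer $q\ge0$ and $\varepsilon\in(0,1]$. Start with $I=J_1=\dots=J_d=\emptyset$ and $F=0$. Repeat the following steps.

1. Set $p=1$ if $F<q$, and $p=\varepsilon$ otherwise.
2. *Regular round.* Scan $t=1,\dots,T$ in order.
   - If $z_t\notin\operatorname{span}\{z_u:u\in J_j\}$ for some $j$, select one such $a_j$ and add $t$ to $J_j$. The task is *busy*.
   - Otherwise, with probability $p$, *probe* a uniformly random $a_j$.
   - Otherwise, select the best action for the predicted column. If this prediction needs a reward from the current round, the task *waits* by selecting any action.
3. Play the selected actions and observe the rewards.
4. If a probe of some $a_j$ contradicts its prediction, run a *pivot round*: all tasks play one such $a_j$, and $j$ joins $I$. Otherwise increase $F$ by one.

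**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.3 hold, $\sigma=0$ and $dr\le NT$. Let $\alpha=T/(4H)$, and set*
$$q=\lceil(32H/T)\log_+(G/H)\rceil,\qquad\varepsilon=\sqrt{dr/(NT)}\,e^{-\alpha q/8},$$
*with $q=0$ if $\kappa=\infty$. Then Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R_{N,T}\le10\,rT+64\,\Psi(G,H).$$
*For every $N$, the noiseless minimax regret on the worst action set is therefore $\Theta(\min\{NT,\,dT,\,rT+\Psi(G,H)\})$.*

*Proof.* A row in the span of the pivot rows is always predicted correctly. So the pivot rows stay independent, and $|J_j|\le|I|\le\rho:=\operatorname{rank}A\le r$. There are thus at most $r$ pivot rounds and at most $dr$ busy plays. Once a task is not busy, its prediction is known after that round and stays fixed until the next pivot. Hence there are at most $rT$ waiting plays.

*Errors affect many tasks.* The diagonal entries of the projection onto the row space of $\Theta^\star$ are at most $1/\sigma_{\min}^{\star2}$. Moreover $\sigma_{\min}^{\star2}\ge\|\Theta^\star\|_F^2/(r\kappa^2)\ge\alpha d$. Taking the trace of the projection onto a subspace shows that
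$$\text{a $k$-dimensional subspace of the row space is supported on at least $k\alpha d$ tasks.}\tag{5}$$
Define the potential
$$\Phi=\rho-\frac{|I|}2-\frac1{2d}\sum_j|J_j|\ \ge\ \rho-|I|.$$
In a regular round, let $b$ count the busy tasks, and let $\omega$ count the other tasks whose predicted column is wrong. Neither depends on the probes drawn in this round. After the scan the potential is $\Phi'=\Phi-b/(2d)$.

For each of the remaining $T-b-\omega$ tasks, the column of $A$ is the same linear function of $z_t$. Their features lie in a space of dimension at most $\min_j|J_j|$. So the row space of $A$ has a subspace of dimension at least $\rho-\min_j|J_j|\ge\Phi'$ that vanishes on these tasks. Eq. (5) gives
$$b+\omega\ge\alpha d\,\Phi'.\tag{6}$$

*The first stage.* We claim that $\Phi e^{\alpha F/4}$ is a supermartingale while $F<q$. A regular round yields no contradiction with probability $\pi\le e^{-\omega/d}$, and a pivot lowers the potential by $1/2$. Put $\gamma=e^{\alpha/4}-1$. The claim is that $\pi(1+\gamma)\Phi'+(1-\pi)(\Phi'-\frac12)\le\Phi$, which is equivalent to
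$$\pi(1+2\gamma\Phi')\le1+b/d.\tag{7}$$

If $\alpha\le2$, then $2\gamma\le\alpha$. By Eq. (6), the left side is at most $e^{-\omega/d}(1+\omega/d+b/d)\le1+b/d$.

If $\alpha>2$, we show by induction that every scan has $b\le d$ and ends with $|J_j|=|I|$ for all $j$. At the start of a scan $|J_j|\ge|I|-1$, so $b\le d$. If some $|J_j|<|I|$ at its end, a nonzero combination of pivot rows vanishes on every task that is not busy. Eq. (5) then gives $b>2d$, a contradiction.

So in this case $\Phi'=\rho-|I|$ is an integer. If it is zero, Eq. (7) is immediate. Otherwise Eq. (6) gives $\omega/d\ge\alpha\Phi'-1\ge\alpha\Phi'/2$, and
$$1+2\gamma\Phi'\le(1+\gamma)^{2\Phi'}=e^{\alpha\Phi'/2}\le e^{\omega/d}.$$
This proves Eq. (7).

Continue the algorithm past the horizon if necessary. The counter $F$ reaches $q$ within $q+r$ regular rounds. By optional stopping, $\mathbb E\,\Phi\le re^{-\alpha q/4}$ at that time. This also bounds the expected number of later pivots.

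*The second stage.* A later regular round causes a pivot with probability at least
$$1-(1-\varepsilon/d)^\omega\ge\frac{\omega}{d/\varepsilon+\omega}\ge\frac\omega{d/\varepsilon+T}.$$
The expected sum of $\omega$ over these rounds is thus at most $(d/\varepsilon+T)re^{-\alpha q/4}$. The expected number of their probes within the horizon is at most $\varepsilon NT$.

Every play not yet counted is optimal. The expected number of suboptimal plays is therefore at most
$$4rT+qT+dr+\varepsilon NT+\frac{dr}\varepsilon e^{-\alpha q/4}\ \le\ 5rT+3\min\{G,H\}+32H\log_+(G/H).$$
Here we used $dr\le\min\{G,H\}$ and $Ge^{-\alpha q/8}\le\min\{G,H\}$. Multiplying by $2$ proves the bound.

Finally, any algorithm has regret at most $2NT$. Playing every $a_j$ on every task and then acting greedily costs at most $2dT$. If $dr>NT$, the claimed rate is $NT$. Together with Theorem 3.1, this proves the last statement. ∎

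**Remark:** Between the baseline $rT$ and the cap $\min\{NT,dT\}$, the optimal regret grows like $\sqrt N$ up to $NT=dr\kappa^4$ and like $\log N$ afterwards. The same quantity $dr\kappa^4$ appears in the sample-size condition of [1], which implies $NT\gtrsim dr\kappa^4$. Under that condition, the noiseless rate $\sqrt{drNT}$ can be improved to a logarithmic one. Below this threshold it cannot be improved.

### 4.2. Noisy Rewards

Algorithm 1 relies on exact equalities, but the rate $\sqrt{drNT}$ does not. The next algorithm keeps the outline of RepUCB, with random exploration followed by optimism, and inserts a few pivot rounds between the two.

**Theorem 4.2.** *Suppose Assumptions 2.1–2.3 hold with $\kappa=\infty$. There is an algorithm with*
$$\mathbb E\,\mathcal R_{N,T}=\widetilde O\Big(rT+\big(1+\sigma\sqrt{T+d}\big)\sqrt{drNT}+\sigma d^{3/2}rT\Big).$$

*Proof.* We may assume $\sigma\ge(dNT)^{-2}$, and we may ignore events of probability $O(1/(NT))$. So assume that every noise value is at most $\xi=2\sigma\sqrt\ell$ in magnitude.

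Say that $v$ is *covered* by a list $(v_l)$ if $\|v\|_{V^{-1}}\le1$, where $V=\xi^2I+\sum_lv_lv_l^\top$. Taking $c_l=v_l^\top V^{-1}v$ and $e=\xi V^{-1}v$ then gives
$$v=\sum_lc_lv_l+\xi e,\qquad\|c\|\le1,\quad\|e\|\le1.\tag{8}$$
Appending an uncovered vector at least doubles $\det V$. So a sequence in the unit ball of $\mathbb R^s$ has at most $Cs\ell$ terms that are not covered by their predecessors. Indeed, after deleting the other terms, their number $k$ satisfies $2^k\le(1+k/(s\xi^2))^s$.

By greedy selection and padding, choose $D=\lceil Cd\ell\rceil$ actions $a_1,\dots,a_D$ that cover $\mathcal X$. Put $k=\lceil Cr\ell\rceil$ and $q=\lceil\sqrt{drN/T}\rceil$.

*Step 1: random exploration.* Call task $t$ *typical* if, for every $j$, the vector $w_t^\star$ is covered by at most $k$ vectors $w_u^\star$ of tasks that played $a_j$ in this step. If $q\ge D$, let every task play every $a_j$. Then all tasks are typical, and we set $m=0$.

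Otherwise run $\lceil C\ell\rceil$ batches of $q$ rounds, with independent uniform choices among the $a_j$. We claim that all but $m=4kD/q$ tasks are typical. The argument adapts the sampling lemma of [11].

Fix a row $j$ and a batch, and scan the tasks with an initially empty list. Call $t$ *exposed* if the list does not cover $w_t^\star$. Append $w_t^\star$ if $t$ is exposed and played $a_j$ in this batch. Playing $a_j$ is independent of being exposed and has probability at least $q/(2D)$. The list never exceeds $k$ terms, so
$$\sum_t\Pr(t\text{ is exposed})\le2kD/q.$$
These probabilities are the same for all rows and batches, and at most $m$ of them exceed $1/2$. The batches are independent. By a union bound, with probability at least $1-1/(NT)$, every other task is unexposed in some batch for every row. This proves the claim.

*Step 2: pivots.* Start with $I=\emptyset$, and let $\tilde z_t\in\mathbb R^I$ collect the rewards of task $t$ in pivot rounds. Row $j$ is *explained* if there is $c^j$ with $\|c^j\|\le1$ such that
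$$|y-\langle c^j,\tilde z_t\rangle|\le3\xi\sqrt k$$
for every Step 1 reward $y$ of $a_j$ on any task $t$. While some row $j$ is unexplained, all tasks play $a_j$, and $j$ joins $I$.

While $|I|\le k$, Eq. (8) shows that row $j$ is explained whenever $B^{\star\top}a_j$ is covered by $(B^{\star\top}a_i)_{i\in I}$. So there are at most $k$ pivots.

At the end, set $\widehat A_{jt}=\langle c^j,\tilde z_t\rangle$ and $f_j=B^{\star\top}(a_j-\sum_ic^j_ia_i)$. Then $\|f_j\|\le2\sqrt k$, and $|f_j^\top w_u^\star|\le5\xi\sqrt k$ for every $u$ that played $a_j$ in Step 1. For typical $t$, Eq. (8) gives
$$|\widehat A_{jt}-a_j^\top\theta_t^\star|\le|f_j^\top w_t^\star|+\xi\sqrt k\le8\xi k=:\tau.\tag{9}$$

*Step 3: optimism.* We use joint optimism as in [3], with Eq. (9) as an extra constraint. Let $\mathcal M$ be the set of matrices of rank at most $r$ with columns in the unit ball. Let $\widehat\Theta_n$ be the least-squares fit in $\mathcal M$ to the Step 3 data before round $n$.

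Proposition 2 of [12] concerns least squares with adaptive designs over a class of functions bounded by one that contains the truth. With probability $1-2\delta$, after any number $i$ of samples, the summed squared in-sample error is at most
$$8\sigma^2\log(\mathcal N_\zeta/\delta)+C\zeta i\big(1+\sigma\sqrt{\log(4i^2/\delta)}\big),$$
where $\mathcal N_\zeta$ is the sup-norm covering number at scale $\zeta$. Covering the two factors of a matrix in $\mathcal M$ gives $\log\mathcal N_\zeta\le r(d+T)\log(C/\zeta)$. With $\zeta=\sigma^2/(NT)$ and $\delta=1/(NT)$, the error is at most $\beta=C\sigma^2r(d+T)\ell$.

The confidence set consists of the $\Theta\in\mathcal M$ that meet two conditions:

- their summed squared in-sample distance to $\widehat\Theta_n$ is at most $\beta$;
- $\max_j|a_j^\top\theta_t-\widehat A_{jt}|\le\tau$ for all but $m$ tasks.

This set contains $\Theta^\star$. In each round, maximize $\sum_tx_t^\top\theta_t$ jointly over the actions and this set. Let $\Delta_{n,t}$ be the maximizing parameter minus $\theta_t^\star$. The regret of Step 3 is at most $\sum_{n,t}x_{n,t}^\top\Delta_{n,t}$.

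Let $V_{n,t}$ be $\xi^2I$ plus the Step 3 design matrix of task $t$ before round $n$. Then $\sum_t\|\Delta_{n,t}\|_{V_{n,t}}^2\le4\beta+4\xi^2T\le C\beta$. We split the plays into three kinds.

- In each round, at most $2m$ tasks violate $\max_j|a_j^\top\Delta_{n,t}|\le2\tau$. They cost at most $4mN$ in total.
- For the other tasks, Eq. (8) gives $|x_{n,t}^\top\Delta_{n,t}|\le4\tau\sqrt D$. Each task has at most $Cd\ell$ plays with $\|x_{n,t}\|_{V_{n,t}^{-1}}>1$. These cost $\widetilde O(\sigma d^{3/2}rT)$ in total.
- For the remaining plays, the elliptical potential bound [13, Lemma 11] gives $\sum_n\min\{1,\|x_{n,t}\|^2_{V_{n,t}^{-1}}\}\le Cd\ell$ for each task. By Cauchy–Schwarz, they cost at most $C\sqrt{\beta N}\sqrt{dT\ell}$.

Steps 1 and 2 cost $\widetilde O((q+r)T)$, and $mN=\widetilde O(\sqrt{drNT})$. Adding the terms completes the proof. ∎

**Remark:** For $T\ge d$ and $N\ge d^2r$, the bound is $\widetilde O(rT+(\sigma\sqrt T+1)\sqrt{drNT})$, which should be compared with Eq. (1). If also $\sigma^2\le1/(T+d)$ and $rT/d\le N\le dT/r$, Theorem 3.1 shows that the minimax regret for $\kappa=\infty$ is $\widetilde\Theta(\sqrt{drNT})$.

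### 4.3. Task-Specific Action Sets

Now let each task have its own known, fixed, compact action set $\mathcal X_t$ in the unit ball. The tasks may have no action in common, so pivot rounds are unavailable.

**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.3 hold with $\kappa=\infty$, and $\sigma=0$. For any $\mathcal X_1,\dots,\mathcal X_T$, there is an algorithm with*
$$\mathbb E\,\mathcal R_{N,T}=\widetilde O\Big(rT+\sqrt{drT(r^2N+d^2)}\Big).$$

*Proof.* By [14], $s$ polynomials of degree at most $\Delta$ in $v$ variables have at most $\binom{s\Delta+v}{v}$ zero patterns. The rank of a real matrix $Z$ is determined by which coefficients of the characteristic polynomial of $ZZ^\top$ vanish. This gives the following *rank count*. Consider a list of matrices whose entries are polynomials in $v$ variables. If the length of the list, the matrix sizes and the degrees are polynomial in $dT$, then the list of ranks takes at most $e^{Cv\ell}$ values.

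Let the rows of $X_t\in\mathbb R^{d\times d}$ be actions with the same span as $\mathcal X_t$. It suffices to learn $Y_t=X_t\theta_t^\star$. Set
$$q=\lceil\sqrt{d^3r/T}\rceil,\qquad q'=\sqrt{dr^3N/T}.$$

*Step 1: a provisional estimate.* Initially all entries of all $Y_t$ are *open*. Repeat the following $\lceil2\ell\rceil$ times. Each task with open entries plays $2r$ training entries and $q$ test entries, drawn independently and uniformly from its open entries.

A matrix $B\in\mathbb R^{d\times r}$ *fits* a set of observations if, for each $t$, some vector $X_tBw$ agrees with them. It *determines* an open entry if the corresponding row of $X_tB$ lies in the span of that task's training rows. The training rewards then fix the value it predicts there. Among the matrices that fit this iteration's training and test data, choose one that determines the most open entries. Record its predictions and close those entries.

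Among $2r+1$ vectors in $\mathbb R^r$, at most $r$ lie outside the span of the others. By exchangeability, $B^\star$ leaves at most half of the open entries undetermined in expectation. The chosen matrix does at least as well. So the expected number of entries left open at the end is at most $1/N$.

Condition on the training draws, and consider any $B$ that fits them. Its set of wrongly determined entries is a function of the ranks of $X_tB$ and $[X_tB,\,Y_t]$, restricted to the training rows with or without one extra row. By the rank count, there are at most $e^{Cdr\ell}$ such sets. A set that meets $m$ tasks avoids all test draws with probability at most $e^{-mq/d}$. By a union bound, the expected number of wrong or incomplete provisional vectors is $\widetilde O(d^2r/q+1/N)$.

*Step 2: halving the unknown entries.* Suppose each task has $K$ *active* entries, starting with $K=d$. Restrict $X_t$ and $Y_t$ to them. While $K\ge4r$, proceed as follows.

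Sample each task independently with probability $p=\min\{1,q'/K\}$. For $K$ rounds, the sampled tasks play all their active entries. The other tasks act greedily on their provisional vectors.

We will construct a matrix $U$ with $d$ rows and at most $K/2$ columns. Say that task $t$ *fails* if $Y_t$ is outside the column space of $X_tU$. Each task then keeps $\lfloor K/2\rfloor$ active entries that include a row basis of $X_tU$. Unless the task fails, these entries determine the discarded ones by a known linear map.

To construct $U$, put $\lambda=\lfloor K/(2r)\rfloor$ and draw fresh independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_\lambda\in\mathbb R^{d\times r}$. A *description* is a set $S$ of at most $dr/\lambda$ tasks, together with vectors $v_u\in\mathbb R^r$ for $u\in S$. It defines
$$\mathcal L=\{B\in\mathbb R^{d\times r}:\ X_uBv_u\in\operatorname{span}(Y_u)\text{ for all }u\in S\},\qquad U=[\Pi\Gamma_1,\dots,\Pi\Gamma_\lambda],$$
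where $\Pi$ is the orthogonal projection onto the linear space $\mathcal L$. The algorithm chooses any description with $S$ inside the sample for which no sampled task fails. This is a sample compression scheme in the spirit of [15], with real-valued side information.

*Such a description exists almost surely.* Start with $S=\emptyset$. While a sampled task has $\dim(X_t\mathcal Lw_t^\star)>\lambda$, add it to $S$ with $v_t=w_t^\star$. Each addition lowers $\dim\mathcal L$ by at least $\lambda$, so $|S|\le dr/\lambda$. Throughout, $B^\star\in\mathcal L$.

At the end, for each sampled $t$, the space $X_t\mathcal Lw_t^\star$ contains $Y_t$ and has dimension at most $\lambda$. This $\mathcal L$ does not depend on the $\Gamma_i$. So the $\lambda$ vectors $X_t(\Pi\Gamma_i)w_t^\star$ are independent nondegenerate Gaussians in that space, and they span it almost surely. Hence $t$ does not fail.

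*Few tasks fail.* Condition on the $\Gamma_i$, and consider all descriptions with $S\subseteq[T]$. For fixed $S$ we have $\mathcal L=\ker P$, where $P$ is a positive semidefinite $dr\times dr$ matrix whose entries are quadratic in the $v_u$.

Suppose $P$ has rank $\rho$ and nonzero eigenvalues $\mu_1,\dots,\mu_\rho$. Then $\Pi$ is a positive multiple of
$$\prod_{i=1}^\rho(\mu_iI-P)=\sum_{i=0}^\rho(-1)^iE_{\rho-i}(P)\,P^i,$$
where $E_j(P)$ is the sum of the principal $j\times j$ minors. For each $\rho$, the right side is a polynomial in the $v_u$ of degree at most $2dr$.

Whether $t$ fails is decided by the ranks of $X_tU$ and $[X_tU,\,Y_t]$. Apply the rank count for each $S$ and $\rho$, with $r|S|\le4dr^3/K$ variables. Summing over $S$ and $\rho$ shows that there are at most $\exp(Cdr^3\ell/K)$ possible sets of failing tasks.

This family does not depend on the sample. A fixed set of $m$ tasks avoids the sample with probability at most $e^{-pm}$. So if $p<1$, with probability at least $1-1/(NT)$ the number of failing tasks is at most
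$$Cdr^3\ell/(Kp)=Cdr^3\ell/q'.$$
If $p=1$, no task fails.

*Step 3: commitment.* Once $K<4r$, every task plays its active entries, reconstructs its full vector, and acts greedily. A task that never failed plays optimally from then on.

Step 2 has $O(\ell)$ levels and lasts at most $2d$ rounds. At each level, the sampled tasks make at most $q'T$ plays in expectation. The total expected regret is therefore
$$\widetilde O\Big((r+q)T+d\Big(\frac{d^2r}q+\frac1N\Big)+q'T+\frac{Ndr^3}{q'}\Big).$$
Substituting $q$ and $q'$ completes the proof. ∎

**Remark:** Step 1 alone, with $q$ tuned for the whole horizon, gives $\widetilde O(rT+d\sqrt{rNT})$. Step 2 saves a factor $\sqrt d$ at fixed rank because a representation of width about $K/2$ needs only $O(dr^3/K)$ real parameters. This offsets the cost $K$ of measuring a task. For fixed $r$ and $d^2\le N\le dT$, Theorems 3.1 and 4.3 give the minimax rate $\widetilde\Theta(T+\sqrt{dNT})$. By the remark after Theorem 3.1, this rate holds even for well-conditioned instances.

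## 5. Conclusion

We determined the minimax regret of multi-task linear bandits with exact rewards and a common action set, up to absolute constants. The rate $\sqrt{drNT}$ is a real barrier, caused by rare task types. Good conditioning lowers it once $NT$ exceeds $dr\kappa^4$, and does not help when action sets differ between tasks.

Three limitations remain. Our upper bounds assume action sets that do not change over time. The algorithms of Theorems 4.2 and 4.3 are not computationally efficient. For task-specific action sets, the leading terms of the upper and lower bounds differ by a factor $r$.
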